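\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[breaklinks]{hyperref}

\newcommand{\T}{{\tt T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\e}{{\bf e}}
\newcommand{\f}{{\bf f}}
\newcommand{\bb}{{\bf b}}
\newcommand{\vv}{{\bf v}}
\newcommand{\one}{{\bf 1}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{The exact range of the eigengap in reflective block Kaczmarz algorithms for systems of full row rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

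\begin{document}
\maketitle

\begin{abstract}
In [Shao, SIAM J. Matrix Anal. Appl. 44(1), 212--239, 2023] and [Shao, arXiv:2407.19226], the number of sweeps of the deterministic reflective Kaczmarz algorithm was expressed through an inverse eigengap $\eta$, and it was suggested that $\eta$ behaves like the reciprocal of the smallest singular value. We determine exactly how the two are related for matrices of full row rank that are split into $p$ blocks, each normalised to have orthonormal rows. First, we bound the singular values by explicit products of sines, which are attained for every $p\ge2$ and $\eta\ge1$. In particular, the condition number satisfies the sharp bound $\kappa=O(\eta\,p^{\frac2\pi\arccos(1/\eta)})$, so $\eta$ can stay bounded while $\kappa$ grows polynomially in $p$. Second, we prove the exact inequalities in the opposite direction. Third, for every $N\ge3$ and even $m$, we construct an $m\times m$ system with unit rows and $\kappa=\Theta(Nm^{1-2/N})$ whose solution is exactly the average of $N$ iterates taken one sweep apart. To halve the error on this system from the worst starting point, the randomised reflective algorithm needs $\Omega(m^{1-2/N})$ passes over the matrix. Cyclic Kaczmarz with any fixed relaxation parameter in $(0,2)$ and conjugate gradients on the normal equations need $\Omega(m^{1/2-1/N})$ passes.
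\end{abstract}

\section{Introduction}

The Kaczmarz method \cite{kaczmarz} solves a linear system by projecting onto its equations one at a time. If the projections are replaced by reflections, the iterates stay on a sphere centred at a solution, which can then be recovered by averaging. Steinerberger \cite{steinerberger} analysed this idea for randomly chosen rows and Shao \cite{shao23} for cyclically chosen rows. Shao \cite{shao24} later extended both algorithms to blocks. Our subject is the cyclic algorithm.

Let $A$ be a real $m\times n$ matrix of full row rank, split into $p\ge2$ blocks of rows $Z_1,\ldots,Z_p$, and split $\bb$ in the same way. To solve $A\x=\bb$, choose any $\x_0$ and iterate
\be\label{iteration}
\x_{k+1}=\x_k+2Z_j^+(\bb_j-Z_j\x_k),\qquad j=(k \bmod p)+1 .
\ee
A \emph{sweep} of $p$ steps multiplies the error by the orthogonal matrix
\[
\Hh=(I-2Z_p^+Z_p)\cdots(I-2Z_1^+Z_1).
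\]
Write its eigenvalues as $e^{2\ii t_l}$ with $t_l\in[0,\pi)$. Following \cite[Definition 5.6]{shao24}, the inverse eigengap is
\[
\eta=\eta_Z(A):=\frac1{\min_{l:\,t_l\ne0}\sin t_l}.
\]
Up to a constant factor, $\eta$ is the number of sweeps after which averaging halves the error; see Remark~\ref{rem:sweeps}. Since $\eta$ depends only on the row spaces of the blocks, we compare it with the normalised matrix $B$ whose blocks are $B_j=(Z_jZ_j^\T)^{-1/2}Z_j$. If every block is one row, then $p=m$, we write $\eta(A)$, and $B$ is $A$ with its rows scaled to unit length.

Previous results leave the relation between $\eta$ and the singular values largely open. For invertible $A$ it is known that $\eta(A)=O(\kappa(A)^2\log m)$, where $\kappa$ is the condition number \cite{shao23}. In \cite[Section 5.2]{shao24} it is argued that $\eta(A)\approx1/\sigma_{\min}(A)$ for unit rows, and a similar link between $\eta_Z(A)$ and $\sigma_{\min}(B)$ is suggested. The rigorous support for this is \cite[Theorem 5.19]{shao24}, which bounds a certain distance between $\eta^2$ and $\sigma_{\min}^{-2}$ by $4\|L\|^2$, where $L+L^\T=AA^\T-I$ and $L$ is lower triangular. That distance never exceeds $1$, so the theorem is informative only for nearly orthogonal rows.

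This paper makes three contributions. We find the best case of the algorithm exactly, we find the worst case exactly, and we show that in the best case it is polynomially faster than the methods with which it is usually compared. To state the results, put
\be\label{angles}
\theta=\arcsin\frac1\eta\in\Big(0,\frac\pi2\Big],\qquad
\alpha=\frac\pi2-\theta,\qquad
\beta=\frac{2\alpha}\pi=\frac2\pi\arccos\frac1\eta\in[0,1).
\ee

\subsection{The best case}

How ill-conditioned can a system be if the algorithm solves it quickly? For $|u|<\pi/2$ define
\be\label{Lambda}
\Lambda_p(u):=\prod_{k=1}^{\lfloor p/2\rfloor}
\frac{\sin^2\frac{(2k-1)\pi+2u}{2p}}{\sin^2\frac{(2k-1)\pi}{2p}} .
\ee
Our main result (Theorem~\ref{thm:best}) is
\be\label{intro:best}
\Lambda_p(-\alpha)\le\sigma_{\min}^2(B)\le\sigma_{\max}^2(B)\le\Lambda_p(\alpha).
\ee
For every $p\ge2$ and $\eta\ge1$, each outer inequality is an equality for an explicit real $p\times p$ matrix with unit rows. Consequently
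\[
\kappa(B)=O(\eta\,p^{\beta}),
\]
and this is sharp up to an absolute constant. For example, fix $0<\gamma<1$. Among $m\times m$ matrices with unit rows and condition number at least $m^\gamma$, the smallest value of $\eta$ tends to the constant $\sec(\pi\gamma/2)$ as $m\to\infty$ (Corollary~\ref{cor:size}).

The closest earlier result that we know is the inequality $\|Y-Y^\dag\|\le c_p\|Y+Y^\dag\|$ for $p\times p$ matrices $Y$ with real spectrum. It is due to Kahan \cite{kahan}, and Pokrzywa \cite{pokrzywa} found the best constant
$c_p=\frac2p\sum_{k=1}^{\lfloor p/2\rfloor}\cot\frac{(2k-1)\pi}{2p}$; see also Mathias \cite{mathias}. Since $\Lambda_p(\pm\alpha)=1\pm c_p\alpha+O(\alpha^2)$ for fixed $p$, that constant governs the first-order term of \eqref{intro:best} at orthogonal matrices. The inequality \eqref{intro:best} is a nonlinear version, valid at any distance from orthogonality.

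\subsection{The worst case}

In the opposite direction we prove (Theorem~\ref{thm:worst})
\be\label{intro:worst}
\sigma_{\min}^{-2}(B)\ge1+\cot\theta\,\tan\frac{\pi-\theta}p,
\qquad
\kappa(B)^2\ge1+\frac{p\cot\theta}{\sum_{k=1}^{\lfloor p/2\rfloor}\cot\frac{k\pi-\theta}p}.
\ee
The first inequality is attained with blocks of one row and the second with blocks of two rows. When the block sizes are free, \eqref{intro:best} and \eqref{intro:worst} describe all values of $\sigma_{\min}(B)$, and all values of $\kappa(B)$, that occur with given $p$ and $\eta$ (Corollary~\ref{cor:range}). They also show that the logarithms in the bound of \cite{shao23} and in \cite[Corollary 5.22]{shao24} cannot be removed.

The orders of magnitude in \eqref{intro:worst} are familiar from successive over-relaxation (SOR). Oswald \cite{oswald} showed that a logarithm is unavoidable there (see also \cite{oswaldzhou}), and our extremal matrix for the first inequality is the one that Sun and Ye \cite{sunye} used for cyclic coordinate descent. What \eqref{intro:worst} adds is the exact form for reflections.

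\subsection{Comparison with other iterative methods}

For even $m$, one $m\times m$ matrix $A_{m,\eta}$ attains both ends of \eqref{intro:best}. On this matrix, two sweeps of \eqref{iteration} determine the solution exactly, and so does a plain average of $N$ iterates if $\eta=1/\sin(\pi/N)$. By contrast, to halve the error from every starting point (Theorem~\ref{thm:compare}):
\begin{itemize}
\item the randomised reflective algorithms of \cite{steinerberger,shao24}, with blocks of at most $q$ rows and any fixed schedule of averaging and restarting, need $\Omega((m/q)^{1+\beta})$ steps;
\item cyclic Kaczmarz with any fixed relaxation parameter in $(0,2)$ needs $\Omega(\eta\,m^{\beta/2})$ sweeps;
\item Krylov methods for the normal equations, without preconditioning, need $\Omega(m^{\beta/2})$ iterations.
\end{itemize}
Cyclic orders are known to help in other settings. Young's theory \cite{young} gives a square-root speed-up for consistently ordered matrices, and \cite{gopv,yu} identify situations in which cyclic projections or coordinate steps beat random ones. In our examples the number of sweeps does not grow with the condition number at all. Section~\ref{sec:final} shows that $\eta$ is also bounded for a standard discretisation of Abel-type integral equations.

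\section{Preliminaries}

\subsection{Notation}

We write $M^\T$, $M^\dag$, $M^+$ and $\|M\|$ for the transpose, conjugate transpose, pseudoinverse and operator norm. For Hermitian matrices, $M\succeq M'$ means that $M-M'$ is positive semidefinite. The symbols $O$, $\Omega$, $\Theta$, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. The solution closest to $\x_0$ is $\x_*$.

Let $G=BB^\T$. It is positive definite and has $p\times p$ blocks $G_{jk}=B_jB_k^\T$, with $G_{jj}=I$. Every real positive definite matrix with identity diagonal blocks arises in this way, by taking $A=B=G^{1/2}$. Let $L$ be the strictly block lower triangular part of $G$, and let $X=I+2L$. For any matrix $M$ with $p\times p$ blocks, define $M(t)$ by
\[
M(t)_{jk}=\begin{cases}e^{\ii t}M_{jk},&j>k,\\ (\cos t)\,M_{jj},&j=k,\\ e^{-\ii t}M_{jk},&j<k.\end{cases}
\]
Thus $G(t)=\frac12(e^{\ii t}X+e^{-\ii t}X^\T)=\cos t\,G+\ii\sin t\,(L-L^\T)$ is Hermitian. Finally, put
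\[
D(\zeta)={\rm diag}(e^{2\ii\zeta}I,e^{4\ii\zeta}I,\ldots,e^{2p\ii\zeta}I),\qquad
\f_\zeta=(e^{2\ii\zeta},e^{4\ii\zeta},\ldots,e^{2p\ii\zeta})^\T\in\mathbb C^p .
\]
For each real $\zeta$, the vectors $\f_{\zeta+k\pi/p}$ with $0\le k<p$ are orthogonal and have squared norm $p$.

\subsection{The eigengap and a Hermitian pencil}

We use the standard formula for one sweep with relaxation parameter $\omega$:
\be\label{sweep}
M_\omega:=(I-\omega B_p^\T B_p)\cdots(I-\omega B_1^\T B_1)=I-B^\T(\omega^{-1}I+L)^{-1}B .
\ee
Indeed, if $\e_j=\e_{j-1}-B_j^\T\y_j$ with $\y_j=\omega B_j\e_{j-1}$, then $\omega^{-1}\y_j+\sum_{k<j}G_{jk}\y_k=B_j\e_0$. For $\omega=2$ this gives $\Hh=I-2B^\T X^{-1}B$, as in \cite[Lemma 5.4]{shao24}. The first part of the next lemma is Coxeter's determinant equation \cite{coxeter}, in the block form of \cite[Theorem 5.24]{shao24}.

\begin{lem}\label{lem:pencil}
The eigenvalues of $\Hh$ on the row space of $A$ are the numbers $e^{2\ii t}$ with $t\in(0,\pi)$ and $\det G(t)=0$. For $t\in(0,\pi)$, we have $G(t)\succeq0$ if and only if $t\le\theta$. Moreover, $\theta$ is the only $t\in(0,\pi)$ for which $G(t)$ is both positive semidefinite and singular.
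\end{lem}

\begin{proof}
The matrix $\Hh$ is the identity on the kernel of $A$. Since $X+X^\T=2G$, we have $\Hh B^\T=-B^\T X^{-1}X^\T$. So $\Hh$ on the row space is similar to $-X^{-1}X^\T$, and $e^{2\ii t}$ is an eigenvalue exactly when $G(t)$ is singular. This excludes $t=0$.

The matrix $C=\ii G^{-1/2}(L-L^\T)G^{-1/2}$ is Hermitian and purely imaginary, so its spectrum is symmetric about $0$. We have
\[
G(t)=\sin t\;G^{1/2}(\cot t\,I+C)G^{1/2}.
\]
Hence $G(t)$ is singular exactly when $\cot t$ is an eigenvalue of $C$, which gives $\cot\theta=\|C\|$. It is positive semidefinite exactly when $\cot t\ge\|C\|$, and positive definite exactly when $\cot t>\|C\|$.
\end{proof}

\begin{rem}\label{rem:sweeps}{\rm
The error $\x_0-\x_*$ lies in the row space, and $|\sum_{j<N}e^{2\ii jt}|\le1/\sin t$. So the average of $\x_0,\x_p,\ldots,\x_{(N-1)p}$ has error at most $(\eta/N)\|\x_0-\x_*\|$, which is the convergence bound of \cite{shao23,shao24}. Conversely, if $P$ has degree at most $N$ and nonnegative coefficients with sum $1$, then $|P(e^{2\ii\theta})-1|\le2N/\eta$. So any fixed schedule of averaging and restarting at the ends of sweeps needs at least $\eta/4$ sweeps to halve every error.
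}\end{rem}

\subsection{A cotangent identity}

The next lemma writes $M(t)$ as a combination of unitary conjugates of $M$. Representations of this type are standard in the study of triangular truncation \cite{mathias,bhatia}. We need the version with a general angle $t$.

\begin{lem}\label{lem:cot}
Let $t\in(0,\pi)$ and $\zeta_k=(t+k\pi)/p$. For every matrix $M$ with $p\times p$ blocks,
\be\label{cot}
M(t)=\frac{\sin t}p\sum_{k=0}^{p-1}\cot\zeta_k\;D(\zeta_k)MD(\zeta_k)^\dag .
\ee
Moreover, $\sum_k\cot\zeta_k=p\cot t$. For every real $t$, the matrix $\frac1p\sum_kD(\zeta_k)MD(\zeta_k)^\dag$ is the block diagonal part of $M$.
\end{lem}

\begin{proof}
Conjugation by $D(\zeta)$ multiplies the block $(j,j')$ by $e^{2\ii(j-j')\zeta}$, and $\sum_ke^{2\ii d\zeta_k}=0$ for $0<|d|<p$. This proves the last claim. Since $e^{2\ii p\zeta_k}=e^{2\ii t}$, summing a geometric series gives
\[
\cos t+e^{\ii t}\sum_{d=1}^{p-1}e^{-2\ii d\zeta_k}
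=\cos t+\frac{\sin(t-\zeta_k)}{\sin\zeta_k}=\sin t\cot\zeta_k .
\]
Multiply by $e^{2\ii d\zeta_k}$ and average over $k$. The result is $\cos t$ for $d=0$ and $e^{\ii t}$ for $1\le d<p$. By conjugation it is $e^{-\ii t}$ for $-p<d\le-1$. These are the multipliers that define $M(t)$.
\end{proof}

\section{The best case}

The plan is as follows. By Lemma~\ref{lem:cot}, testing $G(\theta)\succeq0$ on $p$ modulations of a vector $\z$ restricts the zeros of a sum of cotangents. The number $\z^\T G\z$ is a residue of this sum, and so it is determined by those zeros.

\subsection{An interlacing formula}

Put $\phi_k=(2k+1)\pi/(2p)$, the midpoint of the interval $J_k=(k\pi/p,(k+1)\pi/p)$. Call $s=(s_0,\ldots,s_{p-1})$ \emph{admissible} if $|s_k|<\pi/2$ and $s_{p-1-k}=-s_k$ for all $k$. Then $\phi_k+s_k/p\in J_k$. Define
\[
\Pi_s(\zeta)=\prod_{k=0}^{p-1}\frac{\sin(\zeta-\phi_k-s_k/p)}{\sin(\zeta-\phi_k)},
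\qquad F_s(\zeta)=p\cot(p\zeta)\,\Pi_s(\zeta).
\]
Modulo $\pi$, the function $F_s$ has simple zeros at the points $\phi_k+s_k/p$, simple poles at the points $l\pi/p$, and no other zeros or poles. The following is a trigonometric form of the classical correspondence between positive residues and interlacing zeros.

\begin{lem}\label{lem:interlace}
If $s$ is admissible, then the $p$-periodic sequence $\mu_l=\Pi_s(l\pi/p)$ satisfies
\be\label{mu}
\mu_l>0,\qquad\mu_{-l}=\mu_l,\qquad\sum_{l=0}^{p-1}\mu_l=p,
\ee
and
\be\label{partial}
F_s(\zeta)=\sum_{l=0}^{p-1}\mu_l\cot\Big(\zeta-\frac{l\pi}p\Big),\qquad
\mu_0=\prod_{k=0}^{\lfloor p/2\rfloor-1}\frac{\sin^2(\phi_k+s_k/p)}{\sin^2\phi_k}.
\ee
Conversely, every $p$-periodic sequence satisfying \eqref{mu} comes from an admissible $s$.
\end{lem}

\begin{proof}
Each factor of $\Pi_s(l\pi/p)$ is positive, because $\sin(l\pi/p-\zeta)$ does not vanish for $\zeta\in J_k$. Pairing $k$ with $p-1-k$ shows that $\Pi_s$ is even and gives the formula for $\mu_0$. For odd $p$, the middle factor is $1$.

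Let $F$ denote the sum of cotangents in \eqref{partial}. The residue of $F_s$ at $l\pi/p$ is $\mu_l$, so $F_s-F$ is entire and $\pi$-periodic. As ${\rm Im}\,\zeta\to\pm\infty$ we have $\Pi_s\to1$, since $\sum s_k=0$, and hence $F_s-F\to\mp\ii(p-\sum\mu_l)$. By Liouville's theorem $F_s-F$ is constant. The two limits must agree, so $\sum\mu_l=p$ and $F_s=F$.

Conversely, let $(\mu_l)$ satisfy \eqref{mu} and form the same sum $F$. It decreases strictly from $+\infty$ to $-\infty$ on each $J_k$, so it has exactly one zero $\phi_k+s_k/p$ there. Since $F$ is odd and $\pi$-periodic, $s$ is admissible. The quotient $F/F_s$ is entire and $\pi$-periodic, and it tends to $1$ as ${\rm Im}\,\zeta\to\pm\infty$. Hence $F=F_s$, and comparing residues gives $\mu_l=\Pi_s(l\pi/p)$.
\end{proof}

For $k<\lfloor p/2\rfloor$ we have $J_k\subset(0,\pi/2)$. So the product for $\mu_0$ increases with each $s_k$ that appears in it. It equals $\Lambda_p(u)$ when all these $s_k$ equal $u$. In particular, $\Lambda_p$ is increasing.

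\subsection{The extremal matrices and the exact bound}

For admissible $s$, with $\mu_l=\Pi_s(l\pi/p)$, define the $p\times p$ circulant matrix
\be\label{Gs}
(G_s)_{jk}=\frac1p\sum_{l=0}^{p-1}\mu_l\cos\frac{2\pi l(j-k)}p .
\ee
By \eqref{mu}, it is real symmetric with unit diagonal, and $G_s\f_{l\pi/p}=\mu_l\f_{l\pi/p}$. Hence $G_s^{1/2}$ is an invertible matrix with unit rows.

\begin{lem}\label{lem:circulant}
For $A=G_s^{1/2}$ with blocks of one row, the set of eigenvalues of $\Hh$ is $\{-e^{2\ii s_k}:0\le k<p\}$. In particular, $\eta(A)=\sec(\max_k|s_k|)$.
\end{lem}

\begin{proof}
Let $t\in(0,\pi)$ and $\zeta_k=(t+k\pi)/p$. Since $D(\zeta_k)^\dag\f_{\zeta_r}=\f_{(r-k)\pi/p}$, Lemmas~\ref{lem:cot} and~\ref{lem:interlace} give
\[
G_s(t)\f_{\zeta_r}=\frac{\sin t}p\sum_{k=0}^{p-1}\mu_{r-k}\cot\zeta_k\;\f_{\zeta_r}=\frac{\sin t}p\,F_s(\zeta_r)\,\f_{\zeta_r}.
\]
The vectors $\f_{\zeta_r}$, $0\le r<p$, form a basis, and $F_s(\zeta_r)=0$ exactly when $t=\pi/2+s_r$. Now apply Lemma~\ref{lem:pencil}.
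\end{proof}

For $0\le a<\pi/2$, let $G_p^{\pm}(a)$ be the matrix $G_s$ with $s_k=\pm a$ for all $k<\lfloor p/2\rfloor$. The other entries of $s$ are then determined by admissibility.

\begin{thm}[Exact best case]\label{thm:best}
Let $A$ have full row rank and $p\ge2$ blocks, and let $\alpha=\arccos(1/\eta_Z(A))$. Then
\[
\Lambda_p(-\alpha)\le\sigma_{\min}^2(B)\le\sigma_{\max}^2(B)\le\Lambda_p(\alpha).
\]
For every $p\ge2$ and $\alpha\in[0,\pi/2)$, the $p\times p$ matrices $G_p^{-}(\alpha)^{1/2}$ and $G_p^{+}(\alpha)^{1/2}$ have unit rows and $\eta=\sec\alpha$. They attain the lower and the upper bound respectively. If $p$ is even, then $G_p^{-}(\alpha)^{1/2}$ attains both.
\end{thm}

\begin{proof}
Fix a real unit vector $\z\in\mathbb R^m$, and put
\[
\mu_l=\z^\T D(l\pi/p)^\dag\,G\,D(l\pi/p)\,\z .
\]
These numbers are positive and $p$-periodic in $l$. They satisfy $\mu_{-l}=\mu_l$ because $\z$ and $G$ are real. Their sum over a period is $p$, by the last claim of Lemma~\ref{lem:cot} and because $G_{jj}=I$. So they come from an admissible $s$, by Lemma~\ref{lem:interlace}.

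Let $\zeta_k=(\theta+k\pi)/p$. We have $D(\zeta_k)^\dag D(\zeta_r)=D((r-k)\pi/p)$. Lemma~\ref{lem:pencil} and \eqref{cot} therefore give, for $0\le r<p$,
\[
0\le(D(\zeta_r)\z)^\dag\,G(\theta)\,(D(\zeta_r)\z)
=\frac{\sin\theta}p\sum_{k=0}^{p-1}\mu_{r-k}\cot\zeta_k=\frac{\sin\theta}p\,F_s(\zeta_r).
\]
The function $F_s$ decreases strictly on $J_r$ and vanishes at $(r\pi+\pi/2+s_r)/p$. Hence $\theta\le\pi/2+s_r$, that is, $s_r\ge-\alpha$. This holds for every $r$, and $s_{p-1-r}=-s_r$, so $|s_r|\le\alpha$. By the monotonicity of the product in \eqref{partial},
\[
\Lambda_p(-\alpha)\le\mu_0=\z^\T G\z\le\Lambda_p(\alpha).
\]
Since $\z$ was arbitrary, the inequalities follow.

By Lemma~\ref{lem:circulant}, $G_p^\pm(\alpha)^{1/2}$ has $\eta=\sec\alpha$. By \eqref{partial}, $G_p^\pm(\alpha)$ has the eigenvalue $\mu_0=\Lambda_p(\pm\alpha)$. If $p$ is even, then $\pi/2-\phi_k=\phi_{p/2-1-k}$, so $G_p^-(\alpha)$ also has the eigenvalue
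\[
\mu_{p/2}=\Pi_s(\pi/2)=\prod_{k=0}^{p/2-1}\frac{\cos^2(\phi_k-\alpha/p)}{\cos^2\phi_k}=\Lambda_p(\alpha).\qedhere
\]
\end{proof}

For even $m$ and $\eta\ge1$, we write $A_{m,\eta}:=G_m^-(\alpha)^{1/2}$, with $\alpha$ as in \eqref{angles}.

\subsection{The size of the bound}

\begin{lem}\label{lem:size}
For $p\ge2$ and $|u|<\pi/2$, we have $\Lambda_p(u)\asymp(\pi/2+u)^2p^{2u/\pi}$. In particular,
\[
\Lambda_p(\alpha)\asymp p^\beta,\qquad\Lambda_p(-\alpha)\asymp\eta^{-2}p^{-\beta}.
\]
\end{lem}

\begin{proof}
On $(0,\pi/2]$ we have $\sin x\asymp x$ and $\cot x=1/x+O(1)$. Therefore $\sin(\phi_0+u/p)/\sin\phi_0\asymp\pi/2+u$. For $1\le k<\lfloor p/2\rfloor$,
\[
\log\frac{\sin(\phi_k+u/p)}{\sin\phi_k}=\frac1p\int_0^u\cot\Big(\phi_k+\frac vp\Big)dv=\frac u{\pi k}+O\Big(\frac1{k^2}+\frac1p\Big).
\]
These terms sum to $(u/\pi)\log p+O(1)$. Finally, $\pi/2-\alpha=\theta\asymp1/\eta$.
\end{proof}

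\begin{cor}\label{cor:size}
If $A$ has full row rank and $p\ge2$ blocks, then
\[
\sigma_{\min}(B)\gtrsim\eta^{-1}p^{-\beta/2},\qquad\sigma_{\max}(B)\lesssim p^{\beta/2},\qquad\kappa(B)\lesssim\eta\,p^\beta .
\]
For every $p\ge2$ and $\eta\ge1$, some $p\times p$ matrix with unit rows attains all three up to absolute constants.

Let $\eta_m(\kappa)$ be the infimum of $\eta(A)$ over invertible $m\times m$ matrices with unit rows and $\kappa(A)\ge\kappa$. Then
\[
\lim_{m\to\infty}\eta_m(m^\gamma)=\sec\frac{\pi\gamma}2\quad\text{for fixed }0<\gamma<1,
\qquad
\eta_m(\kappa)\asymp\frac\kappa m\quad\text{for }\kappa\ge m\log m .
\]
\end{cor}

\begin{proof}
The three bounds follow from Theorem~\ref{thm:best} and Lemma~\ref{lem:size}. They are attained by $A_{p,\eta}$ for even $p$, and by $A_{p-1,\eta}\oplus(1)$ for odd $p$. So the largest condition number compatible with a given $\eta$ is $\Theta(\eta\,m^\beta)$. The exponent $\beta$ increases strictly with $\eta$ and equals $\gamma$ at $\eta=\sec(\pi\gamma/2)$, which gives the limit.

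For the last claim, $\beta<1$ gives $\eta_m(\kappa)\gtrsim\kappa/m$. On the other hand $1-\beta=2\theta/\pi\le1/\eta$, so $m^\beta\ge m/e$ whenever $\eta\ge\log m$. Thus $\eta=c\kappa/m$ is attainable for a large enough absolute constant $c$.
\end{proof}

\section{The worst case}

For $\theta\in(0,\pi/2]$ put
\[
T_p(\theta)=\sum_{k=1}^{\lfloor p/2\rfloor}\cot\frac{k\pi-\theta}p .
\]
With $\zeta_k=(\theta+k\pi)/p$, the negative numbers among $\cot\zeta_0>\cdots>\cot\zeta_{p-1}$ sum to $-T_p(\theta)$. By Lemma~\ref{lem:cot}, the others sum to $p\cot\theta+T_p(\theta)$.

\begin{thm}[Exact worst case]\label{thm:worst}
Let $A$ have full row rank and $p\ge2$ blocks, and let $\theta=\arcsin(1/\eta_Z(A))$. Then
\[
\sigma_{\min}^{-2}(B)\ge1+\cot\theta\,\tan\frac{\pi-\theta}p,\qquad
\kappa(B)^2\ge1+\frac{p\cot\theta}{T_p(\theta)} .
\]
For every $p\ge2$ and $\theta\in(0,\pi/2]$, the first inequality is attained by a real matrix with blocks of one row, and the second by a real matrix with blocks of two rows.
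\end{thm}

\begin{proof}
Let $\lambda_-\le1\le\lambda_+$ be the extreme eigenvalues of $G$. Apply Lemma~\ref{lem:cot} to $G-\lambda_-I\succeq0$, and use $\cot\zeta_k\ge\cot\zeta_{p-1}=-\cot\frac{\pi-\theta}p$. This gives
\be\label{w1}
G(\theta)\succeq\Big(\lambda_-\cos\theta-(1-\lambda_-)\sin\theta\cot\frac{\pi-\theta}p\Big)I .
\ee
Applying the lemma to $G$ itself, with $\lambda_-I\preceq G\preceq\lambda_+I$, gives
\be\label{w2}
G(\theta)\succeq\frac{\sin\theta}p\Big(\lambda_-\big(p\cot\theta+T_p(\theta)\big)-\lambda_+T_p(\theta)\Big)I .
\ee
Since $G(\theta)$ is singular, neither scalar on the right can be positive. These are the two inequalities.

Now let $\theta$ be prescribed. The derivations of \eqref{w1} and \eqref{w2} are valid for any value of $\theta$. By Lemma~\ref{lem:pencil}, it suffices to find $G$ for which the scalar vanishes and $G(\theta)$ is singular.

For \eqref{w1}, choose $\lambda_-\in(0,1]$ so that the scalar vanishes, and take $G=\lambda_-I+(1-\lambda_-)\one\one^\T$, where $\one$ is the all-ones vector in $\mathbb R^p$. By \eqref{cot}, $G(\theta)$ has the eigenvalue $\lambda_-\cos\theta+(1-\lambda_-)\sin\theta\cot\zeta_k$ on $\f_{\zeta_k}$. This is zero for $k=p-1$.

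For \eqref{w2}, let $\lambda_k=\lambda_+$ if $\cot\zeta_k<0$, and $\lambda_k=\lambda_-$ otherwise. Choose $\lambda_\pm>0$ so that the scalar vanishes and $\sum_k\lambda_k=p$. The Hermitian matrix $\Gamma=\frac1p\sum_k\lambda_k\f_{-\zeta_k}\f_{-\zeta_k}^\dag$ has unit diagonal and eigenvalues $\lambda_k$. By \eqref{cot},
\[
\one^\T\Gamma(\theta)\one=\sin\theta\sum_k\lambda_k\cot\zeta_k=0 .
\]
Replace each entry $a+\ii b$ of $\Gamma$ by the block $\left(\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right)$. The result $G$ is real symmetric, with identity diagonal blocks and extreme eigenvalues $\lambda_\pm$. So $G(\theta)\succeq0$ by \eqref{w2}. Each block has the eigenvector $(1,-\ii)^\T$ with eigenvalue $a+\ii b$. Hence $\z=\one\otimes(1,-\ii)^\T$ satisfies $\z^\dag G(\theta)\z=2\,\one^\T\Gamma(\theta)\one=0$, and $G(\theta)$ is singular.
\end{proof}

\begin{cor}[The exact range]\label{cor:range}
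Fix $p\ge2$ and $\eta\ge1$. As $A$ runs over all real matrices of full row rank with $p$ blocks and $\eta_Z(A)=\eta$, the values of $\sigma_{\min}^2(B)$ and of $\kappa(B)^2$ fill, respectively, the intervals
\[
\left[\Lambda_p(-\alpha),\ \Big(1+\cot\theta\tan\frac{\pi-\theta}p\Big)^{-1}\right]
\qquad\text{and}\qquad
\left[1+\frac{p\cot\theta}{T_p(\theta)},\ \frac{\Lambda_p(\alpha)}{\Lambda_p(-\alpha)}\right].
\]
Blocks of at most four rows suffice.
\end{cor}

\begin{proof}
No other value occurs, by Theorems~\ref{thm:best} and~\ref{thm:worst}. Let $G$ be the relevant extremal Gram matrix from Theorem~\ref{thm:worst}. For $a\in[0,\alpha]$, form $G\oplus G_p^-(a)\oplus G_p^+(a)$, and merge the $j$-th blocks of the three summands for each $j$. The matrix $\Hh$ is then a direct sum, so its inverse eigengap is $\max(\eta,\sec a)=\eta$. At $a=0$ the added summands are identity matrices, and the extreme eigenvalues are those of $G$. At $a=\alpha$ they are $\Lambda_p(\pm\alpha)$. Continuity in $a$ gives all values in between.
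\end{proof}

\begin{rem}{\rm
(1) For $p=2$, the first interval is the single point $1-\cos\theta$. So the approximation $\eta\asymp1/\sigma_{\min}(B)$ suggested in \cite{shao24} is correct for two blocks. For fixed $p\ge3$ and large $\eta$, the value of $\sigma_{\min}(B)$ ranges from order $\eta^{-1}$ to order $\eta^{-1/2}$.

(2) Uniformly in $\theta$, we have $T_p(\theta)/p=\frac1\pi\log p+O(1)$. In the second example of Theorem~\ref{thm:worst}, the two rows of each block are orthonormal, so splitting them does not change $\Hh$. We may also append one orthogonal row. Hence, for $m\ge4$ unit rows and any prescribed $\eta>1$,
\[
\sup_A\frac{\sqrt{\eta^2-1}}{\kappa(A)^2-1}=\frac{\log m}\pi+O(1).
\]
For single rows we do not determine the $O(1)$ term.

(3) Take $\eta=\sqrt2$ in that example. Its restricted isometry constant is $\delta\asymp1/\log m$, while the left-hand side of \cite[Corollary 5.22]{shao24} tends to $1/12$. So the factor $\log^2m$ in the bound $O(\delta^2\log^2m)$ of that corollary cannot be replaced by $o(\log^2m)$.
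}\end{rem}

\section{Comparison with other iterative methods}

We now run several methods on $A_{m,\eta}$. We start with a lower bound for over-relaxation that holds for every invertible matrix with unit rows. Its proof uses the classical determinant argument for SOR.

\begin{prop}\label{prop:sor}
Let $A$ be an invertible $m\times m$ matrix with unit rows and blocks of one row. If $0<\omega<2$ and $\|M_\omega^k\|\le1/2$, then $k\ge1/(4\sigma_{\min}(A))$.
\end{prop}

\begin{proof}
Write $M=M_\omega$ and $\sigma=\sigma_{\min}(A)$. Since $\|M\|\le1$, the identity $(I-M)^{-1}=(I-M^k)^{-1}\sum_{j<k}M^j$ gives $\|(I-M)^{-1}\|\le2k$. By \eqref{sweep}, $(I-M)^{-1}=A^{-1}(\omega^{-1}I+L)A^{-\T}$. The symmetric part of this matrix is
\[
\frac12I+\frac{2-\omega}{2\omega}(A^\T A)^{-1},
\]
so $k\ge(2-\omega)/(8\sigma^2)$. Next, $\det M=(1-\omega)^m$ implies $|1-\omega|^k\le1/2$. Hence $k(2-\omega)\ge1/2$: this follows from Bernoulli's inequality if $\omega>1$, and is trivial otherwise. Combining the two bounds gives $k^2\ge1/(16\sigma^2)$.
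\end{proof}

For Krylov methods we need to know that the small eigenvalues are closely spaced.

\begin{lem}\label{lem:spacing}
Let $m$ be even. The eigenvalues $\mu_l$ of $G_m^-(\alpha)$ satisfy
\be\label{ratio}
\frac{\mu_{l+1}}{\mu_l}=\frac{\tan(\phi_l+\alpha/m)}{\tan(\phi_l-\alpha/m)},\qquad\phi_l=\frac{(2l+1)\pi}{2m}.
\ee
If $m\ge8$ and $r=\lfloor m/4\rfloor$, then $\mu_r\asymp m^\beta\mu_1$, and every point of $[0,\mu_r]$ lies within $O(\mu_1)$ of an eigenvalue.
\end{lem}

\begin{proof}
Put $a=\alpha/m$. The numerator of $\Pi_s(\zeta)$ is
\[
\prod_{k=0}^{m/2-1}\sin(\zeta-\phi_k+a)\prod_{k=m/2}^{m-1}\sin(\zeta-\phi_k-a).
\]
Moving $\zeta$ from $l\pi/m$ to $(l+1)\pi/m$ shifts $k$ by one. This multiplies the denominator of $\Pi_s$ by $-1$ and the numerator by
\[
\frac{\sin(\phi_l+a)}{\sin(\phi_l-\pi/2+a)}\cdot\frac{\sin(\phi_l-\pi/2-a)}{\sin(\phi_l-\pi-a)}=-\frac{\tan(\phi_l+a)}{\tan(\phi_l-a)},
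\]
which proves \eqref{ratio}. For $1\le l<r$ we have $J_l\subset(0,\pi/4)$, where $2/\sin2x=1/x+O(1)$. Therefore
\[
0\le\log\frac{\mu_{l+1}}{\mu_l}=\int_{\phi_l-a}^{\phi_l+a}\frac{2\,dx}{\sin2x}=\frac\beta l+O\Big(\frac1{l^2}+\frac1m\Big).
\]
Summing gives $\mu_l\asymp l^\beta\mu_1$ for $1\le l\le r$. It follows that $0\le\mu_{l+1}-\mu_l\lesssim\mu_l/l\lesssim\mu_1$ for $1\le l<r$. Points of $[0,\mu_1]$ are within $\mu_1$ of the eigenvalue $\mu_1$.
\end{proof}

By a \emph{randomised reflective method with block size $q$} we mean the following. At each step it draws a set $S$ of at most $q$ row indices, independently and from a fixed distribution with $\Pr(j\in S)\le q/m$ for every $j$. It then updates $\x\mapsto\x+2A_S^+(\bb_S-A_S\x)$. At times fixed in advance, it restarts from a convex combination, with fixed weights, of the iterates since the last restart. The last such combination is the output. For unit rows, this covers the algorithm of \cite{steinerberger} (with $q=1$) and Algorithms 1 and 2 of \cite{shao24}.

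\begin{thm}[Separation]\label{thm:compare}
Let $m$ be even, $\eta\ge1$, $A=A_{m,\eta}$ and $\bb\in\mathbb R^m$. Then $\kappa(A)\asymp\eta\,m^\beta$, and the following statements hold.
\begin{enumerate}
\item For every $\x_0$, the iterates \eqref{iteration} with blocks of one row satisfy
\[
\x_*=\x_m+\frac{\eta^2}4(\x_0-2\x_m+\x_{2m}).
\]
If $\eta=1/\sin(\pi/N)$ for an integer $N\ge2$, then also $\x_*=\frac1N\sum_{j=0}^{N-1}\x_{jm}$. No invertible $m\times m$ matrix with unit rows for which this average is always exact has a larger condition number than $A$.
\item Suppose that the output $\hat\x$ of $k$ steps of a randomised reflective method with block size $q\le m$ satisfies $\E\|\hat\x-\x_*\|\le\frac12\|\x_0-\x_*\|$ for every $\x_0$. Then $k\gtrsim(m/q)^{1+\beta}$.
\item Suppose that $k$ sweeps of cyclic Kaczmarz with a fixed relaxation parameter $\omega\in(0,2)$ halve the error for every $\x_0$. Then $k\gtrsim\eta\,m^{\beta/2}$.
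\item Suppose that for every $\x_0$, the space $\x_0+{\rm span}\{(A^\T A)^jA^\T(\bb-A\x_0):0\le j<k\}$ contains a point with at most half the initial error. Then $k\gtrsim m^{\beta/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:best} and Lemma~\ref{lem:size}, $\sigma^2:=\sigma_{\min}^2(A)\asymp\eta^{-2}m^{-\beta}$ and $\kappa(A)\asymp\eta\,m^\beta$.

(1) By Lemma~\ref{lem:circulant}, the only eigenvalues of the orthogonal matrix $\Hh$ are $e^{\pm2\ii\theta}$. Thus $(I-\Hh)^2=-4\sin^2\theta\,\Hh$. Applying this to $\x_0-\x_*$ gives the first formula. If $\theta=\pi/N$, then $\sum_{j<N}\Hh^j=0$, which gives the second. Conversely, if that sum vanishes for some matrix, then all its eigenvalues $e^{2\ii t}$ are $N$-th roots of unity other than $1$, so its angle $\theta$ is at least $\pi/N$. Theorem~\ref{thm:best} and the monotonicity of $\Lambda_m$ then bound its condition number by $\kappa(A)$.

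(2) Let $\bar H=\E[I-2A_S^+A_S]$, and let $\rho\in[-1,1]$ be the largest eigenvalue of this symmetric matrix. By independence, $\E[\hat\x-\x_*]=P(\bar H)(\x_0-\x_*)$, where $P$ has degree at most $k$ and nonnegative coefficients with sum $1$. Since $1-\rho^j\le j(1-\rho)$, we have $P(\rho)\ge1-k(1-\rho)$. Taking $\x_0-\x_*$ to be an eigenvector for $\rho$ gives $k\ge1/(2(1-\rho))$.

It remains to bound $1-\rho$. Keep the rows of $A_S$ in their original order. Then $(A_SA_S^\T)(\theta)$ is a principal submatrix of $G(\theta)\succeq0$, so $\eta(A_S)\le\eta$ by Lemma~\ref{lem:pencil}. Theorem~\ref{thm:best} and Lemma~\ref{lem:size}, applied to $A_S$, give $\sigma_{\min}^2(A_S)\gtrsim\eta^{-2}q^{-\beta}$; for a single row this is trivial. Let $\vv$ be a unit vector with $\|A\vv\|=\sigma$. Then
\[
1-\rho\le2\,\E\|A_S^+A_S\vv\|^2\lesssim\eta^2q^\beta\,\E\|A_S\vv\|^2\le\eta^2q^\beta\,\frac qm\,\sigma^2\lesssim\Big(\frac qm\Big)^{1+\beta}.
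\]

(3) This follows from Proposition~\ref{prop:sor}.

(4) Since $k\ge1$, we may assume $m\ge8$. The possible errors are $P(A^\T A)(\x_0-\x_*)$, where $\deg P\le k$ and $P(0)=1$. So the hypothesis says that $\inf_P\sum_lw_lP(\mu_l)^2\le1/4$ for every probability vector $w$. The sum is convex in $P$ and linear in $w$, and $w$ ranges over a compact convex set. By the minimax theorem \cite{sion}, the supremum over $w$ and the infimum over $P$ can be exchanged, a fact used for conjugate gradients in \cite{greenbaum}. Hence some such $P$ has $|P(\mu_l)|\le2/3$ for all $l$.

We finish as in \cite{ehlich}. Let $r=\lfloor m/4\rfloor$ and $U=\max_{[0,\mu_r]}|P|\ge1$. Markov's inequality gives $|P'|\le2k^2U/\mu_r$ on $[0,\mu_r]$. Compare a point where $|P|=U$ with a nearest eigenvalue in this interval. By Lemma~\ref{lem:spacing},
\[
\frac U3\le U-\frac23\lesssim\frac{k^2U}{\mu_r}\,\mu_1\asymp k^2U\,m^{-\beta}.
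\]
Thus $k^2\gtrsim m^\beta$.
\end{proof}

A sweep, $m$ random single-row steps and a Krylov iteration each cost $\Theta(m^2)$ operations on a dense matrix. Taking $\eta=1/\sin(\pi/N)$, so that $\beta=1-2/N$, gives the comparison stated in the abstract.

For fixed $\eta$ and $q=1$, the gap in part 2 is the largest possible. Indeed, $O(\|A\|_{\tt F}^2\|A^{-1}\|^2)$ random steps halve the error on any invertible matrix \cite{steinerberger}. For unit rows this is $O(\eta^2m^{1+\beta})$, by Corollary~\ref{cor:size}.

\section{Some final comments}\label{sec:final}

\paragraph{A small example.}
Let $m=4$, $\eta=\sqrt2$ and $c=(1-1/\sqrt2)^{1/2}$. By \eqref{ratio} and \eqref{mu}, the eigenvalues of $A_{4,\eta}A_{4,\eta}^\T$ are $(1-c)^2$, $1-c^2$ (twice) and $(1+c)^2$. This Gram matrix is the circulant with first row $(1,-c,c^2,-c)$. Here $\Hh^2=-I$, so the solution is the midpoint of $\x_0$ and $\x_{2m}$. The same midpoint formula holds for $A_{m,\sqrt2}$ for every even $m$, while the condition number grows like $\sqrt m$.

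\paragraph{Bounded $\eta$ without circulant structure.}
The extremal Gram matrices are circulant, so a method that knows this can use the fast Fourier transform. Theorem~\ref{thm:compare} says nothing about such methods. However, bounded $\eta$ does not rely on that structure. The next result concerns the piecewise constant Galerkin matrix of an Abel-type kernel on an arbitrary mesh. It is a consequence of the classical fact that fractional integration is sectorial.

\begin{prop}
Let $0<\gamma<1$, and let $I_1,\ldots,I_m$ be disjoint, nonempty, bounded open intervals, listed from left to right. If
\[
(AA^\T)_{jk}=\int_{I_j}\int_{I_k}|x-y|^{\gamma-1}\,dy\,dx,
\]
then $A$ has full row rank and $\eta(A)\le\sec(\pi\gamma/2)$. For $I_j=(j-1,j)$, we have $\sigma_{\max}^2(B)\ge m^\gamma$.
\end{prop}

\begin{proof}
The matrix $W_{jk}=2\int_{I_j}\int_{I_k}(x-y)_+^{\gamma-1}dy\,dx$ is lower triangular and satisfies $W+W^\T=2AA^\T$. For $\z\in\mathbb C^m$, let $u$ be the function equal to $z_j$ on $I_j$ and to $0$ elsewhere. For $\varepsilon>0$, the Fourier transform of $x_+^{\gamma-1}e^{-\varepsilon x}$ is $\Gamma(\gamma)(\varepsilon+\ii\xi)^{-\gamma}$. Plancherel's theorem and dominated convergence as $\varepsilon\to0$ give
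\[
\z^\dag W\z=\frac{\Gamma(\gamma)}\pi\int_{\mathbb R}|\hat u(\xi)|^2\,|\xi|^{-\gamma}e^{-\ii\pi\gamma\,{\rm sgn}(\xi)/2}\,d\xi .
\]
For $\z\ne0$, this number has positive real part and argument in $[-\pi\gamma/2,\pi\gamma/2]$. So $AA^\T$ is positive definite, and $(AA^\T)(t)=\frac12(e^{\ii t}W+e^{-\ii t}W^\T)\succeq0$ for $t=\pi(1-\gamma)/2$. Normalising the rows is a diagonal congruence, so $G(t)\succeq0$, and Lemma~\ref{lem:pencil} bounds $\eta$. For $I_j=(j-1,j)$, rescaling the double integral gives $\one^\T G\one=m^{1+\gamma}$.
\end{proof}

\paragraph{Full row rank is necessary.}
Both directions fail for overdetermined systems, already with unit rows in the plane. Take four rows at angles $0,\varepsilon,\pi/2,\pi/2+\varepsilon$, where $0<\varepsilon<\pi/4$. Then $\kappa=1$, but $\Hh$ is a rotation by $4\varepsilon$, so $\eta=1/\sin2\varepsilon$ is unbounded. Next take an even number $m\ge4$ of rows whose angles alternate between $-\pi/(2m)$ and $\pi/(2m)$. Then $\Hh=-I$, so $\eta=1$, while $\kappa=\cot(\pi/(2m))$.

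\end{document}
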